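# Perfect Learning from selected stochastic examples by Ising perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising perceptron with $N$ weights is to be learnt from noisy labels whose mean at a small local field $u$ is $P(u)\simeq a\,\mathrm{sgn}(u)|u|^\delta$. Uezu found by the replica method that the Gibbs algorithm identifies the teacher from $O(N)$ random examples precisely when $\delta<1/2$. We determine how far this condition can be relaxed by choosing the examples. We assume that $P$ is known, odd, non-decreasing and sufficiently regular, and that inputs have norm $O(\sqrt N)$. If the inputs are fixed in advance, $O(N)$ labels never suffice for $\delta>1/2$. If they are chosen adaptively, $O(N)$ labels suffice if and only if $\delta<1$. For $\delta>1/2$ we also find the threshold when $p=\Omega(N)$ labels are requested from a pool of $M=\exp(N^{\kappa+o(1)})$ Gaussian inputs, $0\le\kappa<1$:
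$$M\,\Phi(p/M)=\tfrac12\left(1+\sqrt{1-\kappa}\right)^2N\ln N .$$
Here $\Phi(s)$ is the Fisher information carried by the best fraction $s$ of the inputs. Below the threshold by a constant factor, every learner fails with probability tending to one. Above it by a constant factor, a one-pass learner succeeds, provided $p/N$ exceeds a constant depending on that factor. The proofs do not use replicas.

## 1. Introduction

A perceptron with Ising weights can coincide with its teacher after $p=\alpha N$ examples, with $\alpha$ finite [2, 3]. This is called Perfect Learning (PL). Uezu [1] studied its existence for stochastic examples. Under the one-step replica symmetry breaking ansatz, he found that the Gibbs algorithm has a transition to PL for $\delta<1/2$ and has none for $\delta\ge1/2$, in agreement with the annealed bounds of Seung [4].

These results concern random examples. It has long been known that a learner gains by asking for labels near its present decision boundary [6, 7]. For a noiseless Ising teacher, Zhou [9] showed that $N+\log_2N$ queries suffice. For the noise considered here, the algorithm of Zhang and Li [8] reaches angular accuracy $\varepsilon$ with $N\varepsilon^{-2\delta}$ labels, up to logarithms. This guarantee becomes $N^{1+\delta}$ at the accuracy that ensures correct rounding to an Ising vector, so it gives PL at finite $\alpha$ for no $\delta>0$.

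We show that adaptive selection moves the critical exponent from $1/2$ to $1$, and that no learner with inputs of norm $O(\sqrt N)$ moves it further. We also find, with the leading constant, how the number of labels trades against the number of unlabelled Gaussian inputs. The main step is a lower bound that holds for every way of selecting examples from a pool.

The model is defined in §2. The condition for PL at finite $\alpha$ is derived in §3. In §4 we state the threshold for a pool and construct a learner that attains it, and in §5 we prove the matching lower bound. In §6 we collect the results and compare them with earlier work.

## 2. Formulation

The teacher $w^o$ is uniform on $\{\pm1\}^N$. An input $x\in\mathbb R^N$ receives the label $r=\pm1$ with probability
$$\frac{1+rP(u)}2,\qquad u=\frac{x\cdot w^o}{\sqrt N},$$
independently of other labels. As in [1], $P$ is odd and non-decreasing, and $P(u)\sim au^\delta$ as $u\downarrow0$, with $a>0$ and $\delta\ge0$. The learner knows $P$.

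When $\delta>1/2$ we also assume the following throughout.

* **(R1)** $P<1$ and $P\in C^2(0,\infty)$. As $u\downarrow0$, $P'(u)\sim a\delta u^{\delta-1}$ and $P''(u)=O(u^{\delta-2})$. For $\delta=1$ we require $P''(u)=O(1)$.
* **(R2)** As $u\to\infty$, $P'$ decays faster than every power, and $P'+|P''|=O(u^k(1-P))$ for some $k$.

Write $Du=\varphi(u)du$ for the standard Gaussian measure and $H(t)=\int_t^\infty Du$. The assumptions hold for the input noise model $P=1-2H$ of [1], for $P=\tanh(a\,\mathrm{sgn}(u)|u|^\delta)$, and for these functions multiplied by a constant in $(0,1)$.

We consider three ways of obtaining $p$ labels. The constant $B$ is fixed.

1. **Design.** Inputs with $|x|\le B\sqrt N$ are chosen, possibly at random, before any label is seen. The setting of [1] is a special case.
2. **Queries.** Each input with $|x|\le B\sqrt N$ may depend on the earlier labels. Repetitions are allowed.
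3. **Pool.** The learner sees $M\ge p$ independent standard Gaussian inputs and requests labels adaptively. Each input can be labelled once.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. A learner *achieves PL* if its output $\hat w$ equals $w^o$ w.h.p. A learner that would exceed its budget stops and fails. The letters $c,C$ denote positive constants independent of $N$.

For $\delta>1/2$ define
$$J(u)=\frac{P'(u)^2}{1-P(u)^2},\qquad \Phi(s)=\sup_{|A|\le s}\int_AJ\,Du,$$
where $|A|=\int_ADu$ for $A\subset\mathbb R$. The function $J$ is integrable and tends to zero at infinity. Taking for $A$ an upper level set of $J$, with ties split, gives
$$\Phi(s)=\min_{\lambda\ge0}\Big[\lambda s+\int(J-\lambda)_+Du\Big],\qquad 0<s\le1. \tag{1}$$
Thus $\Phi$ is concave and $\Phi(s)\ge s\Phi(1)$. As $s\to0$,
$$\Phi(s)\sim\begin{cases}J_{\max}\,s,&\delta\ge1,\\[2pt] c_\delta\, s^{2\delta-1},&1/2<\delta<1,\end{cases}\qquad c_\delta=\frac{a^2\delta^2}{2\delta-1}\Big(\frac2\pi\Big)^{1-\delta}. \tag{2}$$
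Here $J_{\max}=\max J$. The second case follows by integrating $J\sim a^2\delta^2|u|^{2\delta-2}$ over $|u|\le s\sqrt{\pi/2}$.

## 3. Perfect Learning at finite $\alpha$

**Theorem 1.**

(i) *If $0\le\delta<1$, a pool learner achieves PL with $p\le CN$ and $M\le CN(\ln N)^{1/(2-2\delta)}$.*

(ii) *If $\delta\ge1$, every query learner succeeds with probability at most $C(1+p/N)/\ln N$.*

(iii) *If $\delta>1/2$, the same bound holds for every design and every estimator.*

A pool with $\ln M=O(N)$ satisfies the norm constraint w.h.p. for a suitable $B$. Hence (i) is also an upper bound for queries with $B>1$, and (ii) excludes PL at finite $\alpha$ for all such pools.

### 3.1 One round of learning

Let $w\in\{\pm1\}^N$ be the present estimate. Suppose that $R=w\cdot w^o/N\ge0$, and put $\sigma=\sqrt{1-R^2}$. Choose a unit vector $e\perp w$ with $w^o/\sqrt N=Rw/\sqrt N+\sigma e$. For a fresh input, $v=x\cdot w/\sqrt N$ and $z=x\cdot e$ are independent standard Gaussians, and $u=Rv+\sigma z$.

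A *round* uses $n$ fresh inputs, a bounded function $\psi\ge0$ and a function $f$ with $|f|\le1$. It requests a label only when $\psi(v_\mu)\ne0$, and computes
$$y_\mu=\psi(v_\mu)\,(r_\mu-f(v_\mu)),\qquad T=\sum_{\mu=1}^n y_\mu\Big(x^\mu-\frac{v_\mu w}{\sqrt N}\Big),\qquad V=\sum_{\mu=1}^n y_\mu^2 .$$

**Lemma 1.** *There is a standard Gaussian vector $g\in\mathbb R^N$ such that*
$$T=\frac{nG}{\sqrt N}(w^o-Rw)+\sqrt V\,g+\xi,\qquad E|\xi|^2\le12\,n\,E\psi(v)^2, \tag{3}$$
*where $G=\int E[\psi(v)\mid u]\,\varphi(u)\,dP(u)$.*

*Proof.* Let $\Pi$ be the projection orthogonal to $w$ and $e$. Then $T=(\sum y_\mu z_\mu)e+\sum y_\mu\Pi x^\mu$. The vectors $\Pi x^\mu$ are independent of all the $(v_\mu,z_\mu,r_\mu)$. So, on an enlarged probability space, the last sum equals $\sqrt V\,\Pi g$ with $g$ independent of these variables.

For $\sigma>0$, integration by parts gives
$$E[zP(u)\mid v]=\int\varphi\big((t-Rv)/\sigma\big)\,dP(t).$$
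Hence $E[yz]=\sigma G$, which is also true for $\sigma=0$. Put $\xi=(\sum y_\mu z_\mu-n\sigma G)e-\sqrt V(I-\Pi)g$. Then $E|\xi|^2\le nE[y^2z^2]+2nEy^2$, and $|y|\le2\psi(v)$. ∎

The first estimate comes from the Hebb rule. The same argument, with $\Pi$ orthogonal to $w^o$ alone, gives
$$\sum_{\mu=1}^nr_\mu x^\mu=\frac n{\sqrt N}E[uP(u)]\,w^o+\sqrt n\,g+\xi,\qquad E|\xi|^2\le2n .$$
For $n\ge N$, the fraction of wrong signs in this vector is therefore w.h.p. at most
$$2H\big(c\sqrt{n/N}\big)+o(1). \tag{4}$$

### 3.2 The case $\delta<1$

Suppose that $\sigma\le\tau\le1/2$, and take $\psi=1_{[-\tau,\tau]}$ and $f=0$. Given $u$, the variable $v$ has mean $Ru$ and variance $\sigma^2$. Thus $E[\psi(v)\mid u]\ge c$ for $|u|\le\tau/2$, and $G\ge c_0\tau^\delta$ with $c_0$ depending only on $P$.

A *band round* with parameters $\tau$ and $L\ge1$ takes
$$n=\lceil16c_0^{-2}LN\tau^{1-2\delta}\rceil$$
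and flips $w_i$ when $w_iT_i<-2\sqrt{Ln\tau}$. The number of labels is $V$. It is binomial with mean at most $0.8\,n\tau$, so $V\le n\tau$ except with probability $O(1/(n\tau))$.

The first term of (3) contributes at least $0$ to $w_iT_i$ if $w_i$ is right, and at most $-4\sqrt{Ln\tau}$ if it is wrong. When $V\le n\tau$, coordinate $i$ can therefore be wrong after the round only if
$$g_i^2\ge L\quad\text{or}\quad\xi_i^2\ge Ln\tau. \tag{5}$$
The expected number of indices of the second kind is at most $12/L$.

**Lemma 2.** *Let $0\le\delta<1$ and $(\ln N)^{-O(1)}\le\tau_N\le1/2$. With at most $C_1N$ labels, where $C_1$ depends only on $P$, one obtains w.h.p. an estimate with $R\ge0$ and $\sigma\le\tau_N$. The number of inputs used is $O(N/\tau_N)$. For $\delta>1/2$ it is $O(N\tau_N^{1-2\delta}\ln(1/\tau_N))$.*

*Proof.* If at most $\tau^2N/4$ coordinates are wrong, then $R\ge0$ and $\sigma\le\tau$. By (4), $O(N)$ examples give this property for $\tau=1/2$.

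Given the property for $\tau$, run a band round with $L=2\ln(128/\tau^2)$, so that $\Pr(g_i^2\ge L)\le\tau^2/64$. By the inequalities of Chebyshev and Markov, each alternative in (5) holds for at most $\tau^2N/32$ indices, except with probability $O(1/(N\tau^2))$. The property then holds for $\tau/2$.

Repeat this for all dyadic $\tau>\tau_N$. The failure probabilities sum to $o(1)$. A round uses $O(N\tau^{2-2\delta}\ln(1/\tau))$ labels, and these numbers are summable because $\delta<1$. Summing the values of $n$ gives the bounds on the inputs. ∎

*Proof of Theorem 1(i).* Apply Lemma 2 with $\tau_N=(\ln N)^{-1/(2-2\delta)}$. Then run one band round with $\tau=\tau_N$ and $L=3\ln N$. It uses $O(N)$ labels and $O(N/\tau_N)$ inputs. The probability that (5) holds for some $i$ is at most $2N^{-1/2}+4/\ln N$. ∎

### 3.3 Lower bounds for queries and designs

Let $x^t$ be the $t$-th labelled input and put $h_{ti}=2w_i^ox_i^t/\sqrt N$. The likelihood ratio for flipping the $i$-th weight of the teacher is
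$$\Lambda_i=\prod_t\frac{1+r_tP(u_t-h_{ti})}{1+r_tP(u_t)} .$$

**Lemma 3.** *Let $\delta>1/2$. In all three settings, for every $\lambda>0$,*
$$\Pr(\hat w=w^o)\le\Pr\Big(\sum_i\Lambda_i<\lambda\Big)+\frac1\lambda .$$

*Proof.* Let $w^{(i)}$ denote $w$ with coordinate $i$ flipped. The pool and the learner's random choices do not depend on the teacher, so a change of measure gives
$$E[\Lambda_i;\,\hat w=w^o]=2^{-N}\sum_w\Pr(\hat w=w\mid w^o=w^{(i)})=\Pr\big(\hat w=(w^o)^{(i)}\big).$$
These probabilities sum to at most one. Apply Markov's inequality. ∎

*Proof of Theorem 1(ii) and (iii).* Put $K=N^{-1}\sum_iE[-\ln\Lambda_i]$. Since $E\Lambda_i=1$, we have $E(\ln\Lambda_i)_+\le1$. By the inequality of the means, $\sum\Lambda_i<\lambda$ implies $N^{-1}\sum(-\ln\Lambda_i)>\ln(N/\lambda)$. Hence, for $\lambda<N$,
$$\Pr(\hat w=w^o)\le\frac{K+1}{\ln(N/\lambda)}+\frac1\lambda. \tag{6}$$
We take $\lambda=\sqrt N$, and it remains to show that $K\le Cp/N$.

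We have $NK=\sum_tE\sum_id(u_t,h_{ti})$, where $d(u,h)$ is the relative entropy between the label laws at $u$ and $u-h$. With $\ell=\ln\frac{1+P}{1-P}$, symmetrizing gives
$$d(u,h)\le\tfrac12\,[P(u)-P(u-h)]\,[\ell(u)-\ell(u-h)].$$
Here $|h|\le2B$. For $|u|\ge2B+1$ the right side is at most $Ch^2$, by (R2). For smaller $|u|$ it is at most $C[P(u)-P(u-h)]^2$.

(I) *$\delta\ge1$.* Then $P$ is Lipschitz, so $d\le Ch^2$. Since $\sum_ih_{ti}^2\le4B^2$, the claim follows for queries, and hence for designs.

(II) *$1/2<\delta<1$.* For bounded $u$ and $h$,
$$|P(u)-P(u-h)|\le C|h|\max(|u|,|h|)^{\delta-1}. \tag{7}$$
To see this, use the mean value theorem if $|h|\le|u|/2$, and $|P(t)|\le C|t|^\delta$ otherwise. Thus $d\le Ch^2[1+\max(|u|,|h|)^{2\delta-2}]$.

Fix an input of the design, which is independent of $w^o$. Order the nonzero numbers $|x_i|/\sqrt N$ as $\beta_1\ge\beta_2\ge\cdots$, and put $s_i^2=\sum_{j\ge i}\beta_j^2$. Condition on the weights with $j<i$ and apply the Berry–Esseen theorem to the others. This gives $\Pr(|u|\le t)\le Ct/s_i$ for $t\ge\beta_i$.

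Since $2-2\delta<1$, it follows that $E\max(|u|,\beta_i)^{2\delta-2}\le Cs_i^{2\delta-2}$. Finally, $\beta_i^2=s_i^2-s_{i+1}^2$ gives
$$\sum_i\beta_i^2s_i^{2\delta-2}\le\int_0^{B^2}t^{\delta-1}dt<\infty .$$
Each input therefore contributes at most a constant to $NK$. ∎

## 4. Threshold for a pool

Define
$$\Gamma_N=\frac{M\,\Phi(p/M)}{N\ln N},\qquad\Gamma_c(\kappa)=\tfrac12\big(1+\sqrt{1-\kappa}\big)^2 .$$

**Theorem 2.** *Let $\delta>1/2$, $p\le M$, $\liminf p/N>0$ and $\ln\ln M/\ln N\to\kappa\in[0,1)$.*

(i) *If $\limsup\Gamma_N<\Gamma_c(\kappa)$, the success probability of every pool learner tends to zero.*

(ii) *For each $\Gamma>\Gamma_c(\kappa)$ there is $\alpha_0=\alpha_0(P,\Gamma,\kappa)$ such that PL is achieved whenever $\Gamma_N\ge\Gamma$ and $p\ge\alpha_0N$ for all large $N$. The learner reads the pool once, in order.*

Pools of polynomial size have $\kappa=0$ and $\Gamma_c=2$. We prove (ii) here and (i) in §5.

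If $\delta<1$ and $\kappa>0$, part (ii) follows from Theorem 1(i), so we exclude that case. Fix $\Gamma'\in(\Gamma_c,\Gamma)$, with $\Gamma'<2$ if $\kappa>0$. Fix $\epsilon\in(0,1)$ with $\Gamma'\le(1-\epsilon)^4\Gamma$, and put $\alpha_0=\max(1,2C_1/\epsilon)$. It suffices to argue along subsequences on which $p/M\to s_0$.

### 4.1 Choice of the examples

We choose a bounded set $A$ such that $F=\int_AJ\,Du$ satisfies, for large $N$,
$$F\,\min\{M,\ p/|A|\}\ge(1-\epsilon)^2\,\Gamma N\ln N. \tag{8}$$

(I) *$s_0>0$.* Take a fixed compact set $A\not\ni0$ with $|A|\le s_0$ and $F\ge(1-\epsilon)\Phi(s_0)$. Then (8) follows from the continuity of $\Phi$.

(II) *$s_0=0$ and $\delta\ge1$.* Take a fixed compact interval $A\not\ni0$ of positive length on which $J\ge(1-\epsilon)J_{\max}$. Then (8) follows from $M\Phi(p/M)\le pJ_{\max}$.

(III) *$s_0=0$ and $\delta<1$.* Put $s=\max\{p/M,(\ln N)^{-1/(1-\delta)}\}$, and let $[-\tau,\tau]$ have Gaussian measure $s$. Take
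$$A=\{v:\ \epsilon^{1/(2\delta-1)}\tau\le|v|\le\tau\}.$$
Then $F\sim(1-\epsilon)\Phi(s)$, and the minimum in (8) is at least $p/s$. Moreover $p\Phi(s)/s\ge\Gamma N\ln N$. This is the hypothesis if $s=p/M$, and otherwise it holds because $\Phi(s)/s$ is of order $(\ln N)^2$.

The main round uses
$$n=\Big\lceil\frac{\Gamma'N\ln N}F\Big\rceil,\qquad\psi=\frac{1_A\,P'}{1-P^2},\qquad f=P .$$
By (8), it needs at most $(1-\epsilon)M$ inputs and, w.h.p., at most $(1-\epsilon)p$ labels.

Before this round we compute a starting estimate $w$. In (I) and (II) we have $p\ge cN\ln N$. The Hebb rule with $N\sqrt{\ln N}=o(p)$ examples then gives $R\to1$, by (4). In (III) we use Lemma 2 with $\tau_N=\tau/\sqrt{\ln N}$. This takes at most $\epsilon p/2$ labels. It takes $o(n)$ inputs, since $n$ is of order $N\tau^{1-2\delta}\ln N$.

### 4.2 The main round

On $A$ we have $1-P^2\ge c$. Hence $E\psi^2=O(F)$ and $\max\psi\le(\ln N)^{O(1)}$.

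For $v\in A$ and bounded $z$, we have $P'(u)-P'(v)\to0$ uniformly in (I) and (II). In (III), $\sigma=o(\tau)$ gives $P'(u)/P'(v)\to1$ uniformly. Since $P'\ge0$, we may discard large $|z|$ and obtain
$$G=E[\psi(v)P'(u)]\ge(1-o(1))F .$$
By the uniform continuity of $P$,
$$Ey^2=E\,\psi(v)^2\big[1-P(v)^2+2P(v)(P(v)-P(u))\big]=(1+o(1))F .$$
Chebyshev's inequality now gives $V=(1+o(1))nF$ w.h.p.

Put $Z=w+\sqrt N\,T/(nF)$. The contribution of $\xi$ to $Z$ has mean square norm $O(1/\ln N)$. Thus (3) gives, w.h.p. and simultaneously for all $i$,
$$w_i^oZ_i\ge1-o(1)-(1+o(1))\frac{|g_i|}{\sqrt{\Gamma'\ln N}}. \tag{9}$$
Also $\max|g_i|\le\sqrt{2\ln N}$ w.h.p. If $\kappa=0$, then $\Gamma'>2$ and $\mathrm{sgn}\,Z=w^o$, as required.

### 4.3 Re-examination of doubtful weights

Let $\kappa>0$. The inequalities $\Gamma_c<\Gamma'<2$ allow us to choose $t$ with
$$0<\sqrt{2/\Gamma'}-1<t<1-\sqrt{2(1-\kappa)/\Gamma'} .$$
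Put $U=\{i:|Z_i|\le t\}$. By (9) and the lower bound on $t$, w.h.p. every $Z_i$ with $i\notin U$ has the right sign.

An index in $U$ has $|g_i|\ge(1-t-o(1))\sqrt{\Gamma'\ln N}$. The expected number of indices with this property is $N^{1-(1-t)^2\Gamma'/2+o(1)}$. By the upper bound on $t$, w.h.p. $|U|\le N^{\kappa-2\nu}$ for some fixed $\nu\in(0,\kappa/2)$.

Split $\epsilon M/2$ unread inputs into $N$ equal parts. An input has $x_i\ge\sqrt{\ln M}$ with probability $M^{-1/2-o(1)}$. So w.h.p., for every $i$, part $i$ contains at least $N$ such inputs. For each $i\in U$, label the first $\lceil N^{1-\kappa+\nu}\rceil$ of them and take the majority.

The field of such an input is $u'+w_i^ox_i/\sqrt N$, where $u'$ is an independent centred Gaussian of variance $1-1/N$. The function $h\mapsto EP(u'+h)$ is odd and increasing, and its derivative is at least $c$ on $[0,1]$. Hence $E[w_i^or]\ge c\sqrt{\ln M/N}$.

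By Hoeffding's inequality, each majority is wrong with probability at most $\exp(-N^{\nu+o(1)})$. This stage uses $O(N^{1-\nu})$ labels, and Theorem 2(ii) follows. ∎

## 5. Failure below the threshold

We prove Theorem 2(i). By Lemma 3, it suffices to show that $\sum_i\Lambda_i\to\infty$ in probability.

The difficulty is that the learner sees the whole pool and can favour inputs which test the weights it doubts. We show that it can favour only about $\ln M$ weights. We then follow a martingale in which so few coordinates cannot carry a positive fraction of the mass.

### 5.1 Estimates for the pool

Fix the teacher. After replacing $x_i$ by $w_i^ox_i$, we may assume that $w^o=(1,\dots,1)$. Choose $\Gamma_0<\Gamma<\Gamma_c$ with $\Gamma_N\le\Gamma_0$ for large $N$, and put $m=\ln M=N^{\kappa+o(1)}$. Since $\Phi(s)\ge s\Phi(1)$, we have $p=O(N\ln N)$. If $\delta<1$, then (2) and $p\ge cN$ also give $M\le N(\ln N)^{O(1)}$.

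Let $\gamma>0$ be small. Call an input *regular* if $|u|\le N^\gamma$ and, in the case $\delta<1$, also $|u|\ge N^{-\gamma}$.

**Lemma 4.** *There is $\eta=\eta(P,\kappa)>0$ such that the following holds for all small $\gamma$ and large $N$. If $u$ is the field of a regular input, $|h|\le N^{-(1-\kappa)/3}$ and $\Delta=P(u-h)-P(u)$, then*
$$J(u)\le N^\gamma,\qquad|\Delta|\le N^{-\eta}(1-|P(u)|),\qquad\frac{\Delta}{\sqrt{1-P(u)^2}}=-h\Big(\sqrt{J(u)}+O(N^{-\eta})\Big).$$

The proof is in Appendix A.

Put $\omega=\sqrt{1-\kappa}/(1+\sqrt{1-\kappa})$. Since $\Gamma<\Gamma_c$, we can choose $\theta>0$ and $0<\epsilon<\eta/3$ with
$$2\Gamma(1+\theta)\omega^2<1-\kappa-2\epsilon,\qquad2\Gamma(1+\theta)(1-\omega)^2<1-\epsilon. \tag{10}$$
Then fix $\gamma<\epsilon$ small enough for Lemma 4, and set
$$Q=N^{1-\kappa-2\epsilon},\qquad b=\lceil N^\epsilon\rceil .$$

If input $\mu$ is labelled, $\Lambda_i$ is multiplied by $1+\zeta_{\mu i}$, where
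$$\zeta_{\mu i}=\frac{r_\mu\Delta_{\mu i}}{1+r_\mu P(u_\mu)},\qquad\Delta_{\mu i}=P\big(u_\mu-2x_i^\mu/\sqrt N\big)-P(u_\mu).$$
Given the pool and the past, $\zeta_{\mu i}$ has mean zero and variance $\chi_{\mu i}=\Delta_{\mu i}^2/(1-P(u_\mu)^2)$.

**Lemma 5.** *W.h.p. the pool has the following properties.*

(a) *$|x_i^\mu|\le C\sqrt m$ for all $\mu$ and $i$. In particular, Lemma 4 applies to $\Delta_{\mu i}$ for all regular inputs.*

(b) *For every set $S$ of at most $p$ regular inputs, at most $m\ln N$ indices $i$ satisfy $\sum_{\mu\in S}\chi_{\mu i}>4\Gamma\ln N$.*

(c) *For every set $S$ of at most $b$ inputs and every $y\in[0,Q]^N$ with $\sum y_i\le2N$,*
$$\sum_{\mu\in S}\Big(\frac{y\cdot x^\mu}N\Big)^2\le C\ln N,\qquad\sum_{\mu\in S}\frac1N\sum_iy_i(x_i^\mu)^2\le Cb .$$

**Lemma 6.** *For every learner, w.h.p. the product of the factors of $\Lambda_i$ coming from irregular inputs is at least $\frac12N^{-\epsilon/2}$, for all $i$.*

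These lemmas are proved in Appendices B and C. From now on we fix a pool satisfying Lemma 5. Its statements hold for all $S$ and $y$, so they may be applied to sets and vectors which depend on the learner's choices.

### 5.2 A truncated martingale

Divide the requests into blocks of $b$ consecutive ones. Start with $Y_i=1$, and write $\bar Y=N^{-1}\sum_iY_i$. Call $i$ *active* in a block if $Y_i\le Q$ and $\bar Y\le2$ at the start of that block. When a regular input $\mu$ is labelled, multiply each active $Y_i$ by $1+\omega\zeta_{\mu i}$. Make no other changes.

Each $Y_i$ is a positive martingale, and an inactive index stays inactive. By Lemma 4, $|\zeta_{\mu i}|\le N^{-\eta}$ for regular inputs. Thus $Y_i$ changes within a block by a factor $1+O(bN^{-\eta})$, and $Y_i\le2Q$ at all times.

Let $y$ be the vector of the $Y_i$ at the start of a block, with the inactive entries replaced by zero. When a regular input $\mu$ is labelled in this block, the increment of $\bar Y$ has conditional variance
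$$\frac{\omega^2}{1-P(u_\mu)^2}\Big(\frac1N\sum_{i\ \rm active}Y_i\Delta_{\mu i}\Big)^2\le CN^{\gamma-1}\Big[\Big(\frac{y\cdot x^\mu}N\Big)^2+\frac{b^2N^{-2\eta}}N\sum_iy_i(x_i^\mu)^2\Big].$$
Here we used Lemma 4 and the Cauchy–Schwarz inequality.

The inputs in a block are distinct, and $b^3N^{-2\eta}\le1$. By Lemma 5(c), these variances sum over a block to at most $CN^{\gamma-1}\ln N$. There are $O(N^{1-\epsilon}\ln N)$ blocks, so the total is $O(N^{\gamma-\epsilon}\ln^2N)=o(1)$. Doob's inequality gives
$$\max_t|\bar Y(t)-1|\to0\quad\text{in probability}. \tag{11}$$
In particular, w.h.p. every index whose final value satisfies $Y_i\le Q$ has been active throughout.

### 5.3 Comparison with the likelihood ratios

All quantities are now taken at the final time. Let $\tilde\Lambda_i$ be the product of $1+\zeta_{\mu i}$ over the regular inputs labelled while $i$ was active. Call $i$ *light* if the sum of $\chi_{\mu i}$ over all labelled regular inputs is at most $4\Gamma\ln N$. By Lemma 5(b), the indices which are not light contribute at most $2Qm\ln N/N=o(1)$ to $\bar Y$.

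If $\zeta$ has mean zero and variance $\chi$, and $|\zeta|\le N^{-\eta}$, then Taylor's formula gives
$$E(1+\omega\zeta)^{1+\theta}\le\exp\big\{[\tfrac12\theta(1+\theta)\omega^2+o(1)]\chi\big\},$$
$$E(1+\omega\zeta)^{1+\theta}(1+\zeta)^{-\theta}\le\exp\big\{[\tfrac12\theta(1+\theta)(1-\omega)^2+o(1)]\chi\big\}.$$
Dividing $Y_i^{1+\theta}$ and $Y_i^{1+\theta}\tilde\Lambda_i^{-\theta}$ by the running products of the right sides gives supermartingales which start at one. Therefore
$$E[Y_i^{1+\theta};\ i\text{ light}]\le N^{2\Gamma\theta(1+\theta)\omega^2+o(1)},$$
$$E[Y_i^{1+\theta}\tilde\Lambda_i^{-\theta};\ i\text{ light}]\le N^{2\Gamma\theta(1+\theta)(1-\omega)^2+o(1)}.$$
Divide the first bound by $Q^\theta$ and the second by $N^{(1-\epsilon)\theta}$. By (10), uniformly in $i$,
$$E[Y_i;\ i\text{ light},\ Y_i>Q]\to0,\qquad E[Y_i;\ i\text{ light},\ Y_i>N^{1-\epsilon}\tilde\Lambda_i]\to0 .$$

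Let $\mathcal G$ be the set of indices with $Y_i\le Q$ and $Y_i\le N^{1-\epsilon}\tilde\Lambda_i$. Together with (11), the preceding estimates show that w.h.p. $\sum_{i\in\mathcal G}Y_i\ge N/2$. Hence $\sum_{i\in\mathcal G}\tilde\Lambda_i\ge N^\epsilon/2$.

W.h.p. the indices in $\mathcal G$ were always active, so for them $\tilde\Lambda_i$ is the whole regular part of $\Lambda_i$. Lemma 6 now gives
$$\sum_i\Lambda_i\ge\tfrac14N^{\epsilon/2}\quad\text{w.h.p.}$$
Theorem 2(i) follows from Lemma 3. ∎

## 6. Summary and Discussion

Under the assumptions of §2, we have obtained the following results.

**Conditions for PL.** With adaptively chosen inputs of norm $O(\sqrt N)$, PL at finite $\alpha$ is possible if and only if $\delta<1$. For $1/2<\delta<1$ adaptivity is necessary, since no input distribution and no algorithm can replace it.

**Labels and pool size.** Substituting (2) into Theorem 2 gives the explicit thresholds.

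1. Let $1/2<\delta<1$ and $p=\alpha N$. The critical pool size is
$$M_c=N\left(\frac{2\ln N}{c_\delta\,\alpha^{2\delta-1}}\right)^{1/(2-2\delta)} .$$
For fixed $\epsilon>0$, every learner fails if $M\le(1-\epsilon)M_c$. PL is achieved if $M\ge(1+\epsilon)M_c$ and $\alpha\ge\alpha_0(P,\epsilon)$. In particular, the pool in Theorem 1(i) has the smallest possible order in this range.

2. Let $\delta\ge1$, $M/(N\ln N)\to\infty$ and $\kappa<1$. The critical number of labels is
$$p_c=\frac{(1+\sqrt{1-\kappa})^2}{2J_{\max}}\,N\ln N .$$
All these pools of polynomial size give the same constant. Larger pools lower it by a factor which tends to four as $\kappa\to1$. For the input noise model of [1], $J_{\max}=2/\pi$, and a polynomial pool gives $p_c=\pi N\ln N$.

For logistic noise $P=\tanh(au)$, even queries with $B=1$ cannot improve on this factor of four. Indeed, $J_{\max}=a^2$ and $d(u,h)\le a^2h^2/2$. So (6) with $\lambda=\ln N$ shows that PL requires $p\ge(1-o(1))N\ln N/(2J_{\max})$.

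The two critical exponents have a common explanation. For random examples, Barbier et al. [5] observed that the Bayes-optimal state evolution has a fixed point of full overlap exactly when the averaged Fisher information diverges. Since $J\sim a^2\delta^2|u|^{2\delta-2}$, this average is finite for $\delta>1/2$. A learner who selects examples can use the largest values of $J$, and these are bounded only for $\delta\ge1$.

Several ingredients come from earlier work. The shrinking bands of §3.2 follow the selection rules of [6, 7, 8]. We round to an Ising vector after each round, which makes the label costs summable. Lemma 3 is a local form of Fano's argument, and the order $N\ln N$ is familiar from computation with noisy bits [11]. Retesting doubtful coordinates is standard in sequential sparse recovery [12], and the expression $(1+\sqrt{1-\kappa})^2$ also arises from two Gaussian tails in variable selection [13].

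Uniform bounds on submatrices of a Gaussian pool were used by Diakonikolas, Kane and Ma [10] to bound, up to logarithms, the number of labels needed for biased halfspaces. In §5 such bounds are combined with a truncated martingale, which yields the leading constant and a success probability tending to zero.

We have not determined the smallest $\alpha$ in Theorem 1(i). Theorem 2 is proved for Gaussian inputs, whereas [1] uses inputs uniform on the sphere, and it does not cover $\kappa=1$.

## Appendix A. Derivation of the linearization

We prove Lemma 4. The bound on $J$ holds because $J$ is bounded for $\delta\ge1$, while $J\le C(1+|u|^{2\delta-2})$ for $1/2<\delta<1$.

Put $\varrho=\min(1,\delta-1)$ if $\delta>1$, and $\varrho=1$ otherwise. We claim that for $t$ between $u$ and $u-h$,
$$P'(t)\le N^{C\gamma}(1-|P(u)|),\qquad|P'(t)-P'(u)|\le N^{C\gamma}|h|^\varrho(1-|P(u)|),$$
with $C$ independent of $\gamma$.

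For $|u|\le2$, the factor $1-|P(u)|$ is bounded below. If $\delta\ge1$, then (R1) makes $P'$ Hölder continuous with exponent $\varrho$ on $[-3,3]$. If $\delta<1$, then $|t|\ge N^{-\gamma}/2$, and (R1) gives $P'+|P''|\le CN^{2\gamma}$ on the interval.

For $|u|>2$, (R2) bounds the derivative of $\ln(1-|P|)$ by $N^{C\gamma}$. For small $\gamma$ this gives $1-|P(t)|\le2(1-|P(u)|)$. A second use of (R2) proves the claim.

Integrating over $t$ proves the lemma, with $\eta=\varrho(1-\kappa)/6$. ∎

## Appendix B. Derivation of the estimates for the pool

We prove Lemma 5. Let $X_{SU}$ be the matrix $(x_i^\mu)_{\mu\in S,\,i\in U}$. Its Frobenius and operator norms are 1-Lipschitz functions of its entries. Their means are at most $\sqrt{|S||U|}$ and $\sqrt{|S|}+\sqrt{|U|}$, respectively. There are at most $M^{|S|}N^{|U|}$ pairs of sets of given sizes. Gaussian concentration and a union bound show that w.h.p., for all $S$ and $U$,
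$$\|X_{SU}\|_F\le\sqrt{|S||U|}+C\sqrt{|S|m+|U|\ln N}, \tag{B.1}$$
$$\|X_{SU}\|_{\rm op}\le C\sqrt{|S|m+|U|\ln N}. \tag{B.2}$$

*Part (a).* Take $|S|=|U|=1$ and use $m\ge\frac12\ln N$.

*Part (b).* Put $j_\mu=J(u_\mu)+N^{-\eta/2}$. For regular inputs, Lemma 4 gives $\chi_{\mu i}\le4j_\mu(x_i^\mu)^2/N$ and $j_\mu\le2N^\gamma$.

Let $\lambda$ attain the minimum in (1) at $s=p/M$. Every set $S$ of at most $p$ regular inputs satisfies
$$\sum_{\mu\in S}J(u_\mu)\le\lambda p+\sum_{\mu\ \rm regular}(J(u_\mu)-\lambda)_+ .$$
The right side does not depend on $S$. Its mean is at most $M\Phi(p/M)$, and its variance is at most $N^\gamma M\Phi(p/M)=o(N^2)$. So w.h.p., for all such $S$,
$$\sum_{\mu\in S}j_\mu\le(\Gamma_0+o(1))N\ln N .$$

Let $|U|=\lceil m\ln N\rceil$. By (B.1), every set $S'$ satisfies
$$\|X_{S'U}\|_F^2\le|U|\,\big[(1+o(1))|S'|+C\ln^2N\big].$$
Apply this to $S_t=\{\mu\in S:j_\mu>t\}$ and integrate over $0\le t\le2N^\gamma$. We obtain
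$$\frac1{|U|}\sum_{i\in U}\sum_{\mu\in S}\chi_{\mu i}\le\frac4{N|U|}\int\|X_{S_tU}\|_F^2\,dt\le(4\Gamma_0+o(1))\ln N .$$
Since $\Gamma_0<\Gamma$, no such $U$ consists only of indices with $\sum_{\mu\in S}\chi_{\mu i}>4\Gamma\ln N$.

*Part (c).* Put $U_t=\{i:y_i>t\}$ for $0\le t\le Q$. Then $\int|U_t|\,dt\le2N$ and $\int|U_t|^{1/2}dt\le\sqrt{2QN}$. Also $bmQ\le N$ for large $N$. By (B.2),
$$\Big(\sum_{\mu\in S}(y\cdot x^\mu)^2\Big)^{1/2}\le\int\|X_{SU_t}\|_{\rm op}|U_t|^{1/2}dt\le C\big(\sqrt{bmQN}+N\sqrt{\ln N}\big)\le CN\sqrt{\ln N}.$$
By (B.1),
$$\sum_{\mu\in S}\sum_iy_i(x_i^\mu)^2=\int\|X_{SU_t}\|_F^2\,dt\le C(bN+bmQ+N\ln N)\le CbN .\qquad∎$$

## Appendix C. Contribution of the irregular inputs

We prove Lemma 6, on the event of Lemma 5(a).

(I) *$|u_\mu|>N^\gamma$.* The conditional mean of $|\zeta_{\mu i}|$ is $|\Delta_{\mu i}|$, which is at most $N^{-4}$ by (R2). The sum of $|\zeta_{\mu i}|$ over all $i$ and all labelled inputs of this kind therefore has mean at most $pN^{-3}=o(1)$. So w.h.p. these inputs contribute a factor of at least $1/2$ to every $\Lambda_i$.

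(II) *$\delta<1$ and $|u_\mu|<N^{-\gamma}$.* Here $m=O(\ln N)$. By (7), $\zeta_{\mu i}=o(1)$ uniformly, and
$$\chi_{\mu i}\le C\,\frac{\ln N}N\,|u_\mu|^{2\delta-2}.$$
The sum of the right side over all such inputs in the pool has mean
$$O\big(MN^{-1-\gamma(2\delta-1)}\ln N\big)=o(1).$$
We may therefore fix a pool on which this sum is at most one.

Let $W_i$ be the factor of $\Lambda_i$ coming from these inputs, and put $k=4/\epsilon$. Taylor's formula gives $E(1+\zeta_{\mu i})^{-k}\le\exp(C_k\chi_{\mu i})$, conditionally on the past. The supermartingale argument of §5.3 then gives $EW_i^{-k}\le e^{C_k}$. Hence
$$\Pr\big(\min_iW_i<N^{-\epsilon/2}\big)\le e^{C_k}/N .\qquad∎$$
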